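\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{proposition}{Proposition}
\newcommand{\dist}{\mathtt{dist}}
\newcommand{\cost}{\mathtt{cost}}
\newcommand{\pcost}{\overline{\mathtt{cost}}}
\newcommand{\opt}{\mathtt{opt}}

\title{Random Projection and Recovery in One Pass:\\ Nearly Optimal Space for High Dimensional Clustering With Outliers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A random projection lets us solve a clustering problem with outliers in a low dimensional space, but the centers must then be recovered in the original $\mathbb{R}^d$. Existing recovery methods go back to the input, which is impossible when the input is a stream that is read once. The known one-pass algorithms that discard exactly $z$ outliers instead keep at least $z$ points in full, and so use $\Omega(zd)$ space.

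We show that this is unnecessary for {\em $k$-center clustering with outliers}. We give a randomized one-pass algorithm that returns $k$ centers, discards exactly $z$ points, has a constant approximation ratio ($153$, in polynomial time), and uses $\tilde{O}(kd+z)$ space. This space is optimal up to logarithmic factors. In contrast, $\Omega(zd)$ space is necessary for deterministic algorithms and for every fixed ratio below $2$. For $k=1$ we reach the ratio $2+\epsilon$. For the $\ell_p$ objective with fixed $p<\infty$, which includes $k$-median and $k$-means, the space needed for the ratio $\alpha$ is $\tilde{\Theta}(kd+z+zd/\alpha^p)$, provided that $\alpha$ exceeds an absolute constant and the post-processing time is unrestricted.

Throughout, the $n$ points have integer coordinates bounded by $\Delta$ (polynomially large in the lower bounds). Their positions and order are arbitrary, but independent of the algorithm's random bits. The tilde hides powers of $\log(nd\Delta)$.
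\end{abstract}

\section{Introduction}
\label{sec-intro}

The {\em Johnson-Lindenstrauss (JL) transform} reduces the dimension of a point set without looking at it. It can therefore be applied to each point of a stream at the moment the point arrives. We use the following version.

\begin{lemma}[\citealp{JL84,Ach03}]
\label{lem-jl}
Let $\epsilon\in(0,1]$ and let $P$ be a set of $n$ points in $\mathbb{R}^d$. Let $f$ be a suitably scaled random $\pm1$ matrix with $\tilde{d}=O(\frac{\log n}{\epsilon^2})$ rows. With probability at least $\frac{29}{30}$, for all $x,y\in P$,
\begin{equation}
\|x-y\|\leq \|f(x)-f(y)\|\leq(1+\epsilon)\|x-y\|. \label{for-jl}
\end{equation}
\end{lemma}

\citet{DHQY20} showed how to use the JL transform when the data contains arbitrary outliers. They project the input, run a black box algorithm in $\mathbb{R}^{\tilde{d}}$, and {\em recover} a solution in $\mathbb{R}^d$ as a combination of a few input points. One motivation that they give for the JL transform is streaming data. However, their recovery step reads the original points after the projected problem has been solved. In a single pass, those points are gone by then.

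\subsection{Our Contributions}
\label{sec-our}

Consider clustering a stream with $k$ centers and exactly $z$ outliers. The answer consists of only $k$ vectors in $\mathbb{R}^d$. But a point that looks like an outlier now may belong to a cluster later, so the known algorithms keep every potential outlier in full. \textbf{We ask whether the outliers can be remembered only through their projections, with the centers still recovered in the original space.} We answer this question for every fixed $\ell_p$ objective, up to logarithmic factors in space and constant factors in the ratio.

\begin{itemize}
\item \textbf{$k$-center clustering.} One pass and $\tilde{O}(kd+z)$ space suffice for a $153$-approximation in polynomial time (Theorem~\ref{the-kcenter}). Only $\tilde{O}(k)$ points are held in full at any time, whatever the value of $z$. To the best of our knowledge, no earlier one-pass algorithm with exactly $z$ outliers uses $o(zd)$ space.
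\item \textbf{Minimum enclosing ball (MEB).} For $k=1$ and fixed $\epsilon>0$, the ratio $2+\epsilon$ is achievable in $\tilde{O}(d+z)$ space (Theorem~\ref{the-meb}).
\item \textbf{$k$-median and $k$-means.} For the $\ell_p$ objective with fixed $p<\infty$, the ratio $O(\alpha)$ is achievable in $\tilde{O}(kd+z+zd/\alpha^p)$ space, using exhaustive search after the pass (Theorem~\ref{the-lp}).
\item \textbf{Lower bounds.} All three space bounds are optimal up to logarithmic factors, when $\Delta$ is polynomially large. Moreover, $\Omega(zd)$ bits are necessary for deterministic algorithms, and for $k$-center with any fixed ratio below $2$ (Theorem~\ref{the-lower}).
\end{itemize}

So randomization reduces the space for $k$-center with outliers from the product $zd$ to the sum $kd+z$. No such reduction is possible for $k$-median or $k$-means at a constant ratio.

\textbf{The main difficulty} is that we must decide whether to keep a point in full before we know the solution. Sampling does not help, because an optimal cluster may have two points while $z$ is huge. Our starting point is that a region can gain weight only when a point arrives in it, and at that moment we hold the point. So we try to keep one point from each of the heaviest regions. But regions overlap. If a kept point is replaced whenever a nearby region becomes heavier, it can drift arbitrarily far from the cluster that it was meant to represent. We avoid this drift by counting. Among regions whose weights agree within a factor of two, a region is either well separated from the others, or has a neighborhood that is heavier than all of them. In the first case there is no drift, and in the second case no replacement is needed.

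\textbf{Our framework has three steps, with recovery moved ahead of solving:}
\begin{enumerate}
\item Project each arriving point, and update a weighted summary in $\mathbb{R}^{\tilde{d}}$.
\item Use the summary to decide whether the point enters a short list of points kept in $\mathbb{R}^d$.
\item After the pass, run a black box algorithm on the summary, with the centers restricted to the list.
\end{enumerate}

The results have two limitations. For $k\geq2$ our ratio is a large constant, and we do not determine the best one. Also, an attacker may choose all the points and their order, but must do so without seeing our random bits or intermediate results.

\subsection{Other Related Works}
\label{sec-relate}

\textbf{$k$-center clustering with outliers.} \citet{CKMN01} gave an offline $3$-approximation. \citet{MK08} gave a one-pass $(4+\epsilon)$-approximation that stores $O(kz/\epsilon)$ points. A weighted form of the doubling algorithm of \citet{CCFM97} gives a constant ratio with $O(k+z)$ points, and it leads to better ratios in low dimensions \citep{CPP19,BBM23}. For $k=1$ in high dimensions, \citet{ZM09} obtained a ratio below $2$. All these streaming algorithms store at least $z$ points in the worst case. Sampling methods can avoid this dependence on $z$, but they discard more than $z$ points \citep{COP03,DYW19}. For $k$-median and $k$-means with outliers, \citet{HJLW23} constructed coresets of $O(z)+\mathrm{poly}(k/\epsilon)$ points.

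\textbf{Dimension reduction for clustering.} \citet{MMR19} proved that a dimension logarithmic in $k$ preserves the $k$-median and $k$-means costs. \citet{JKS24} studied moderate dimension reduction for $k$-center, also with outliers. They applied it to streams with deletions, where their space bound has a factor $n^{1/\alpha^2}$ for the ratio $O(\alpha)$.

\textbf{Ideas that we borrow.} Our summaries are the weighted pivots of \citet{CPP19} and the online sampling of \citet{Mey01} and \citet{COP03}. For heavy hitters, \citet{BDW16} count hashed items and keep full names only for the current leaders. This is essentially the case of radius zero in our problem. The new ingredient is Lemma~\ref{lem-short}, which handles overlapping regions while preserving exact counts.

\section{Preliminaries}
\label{sec-pre}

The input is a stream $P$ of $n$ points from $\{-\Delta,\dots,\Delta\}^d$. Equal points are treated as different elements of $P$. The algorithm knows $n,d,\Delta,k$ and $z$, where $k\leq n$ and $z<n$. It reads $P$ once and then outputs its centers. Upper bounds are stated in words of $O(\log (nd\Delta))$ bits, with unit-cost arithmetic. The projected points are integer vectors up to one common scaling factor, so each of them takes $\tilde{d}$ words. If $d\leq\tilde{d}$, we let $f$ be the identity.

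\begin{definition}[\textbf{$(k,p)$-Clustering with Outliers}]
Let $p\in[1,\infty]$. For $C\subset\mathbb{R}^d$, let $\cost(P,C)$ be the $\ell_p$ norm of the $n-z$ smallest values of $\min_{c\in C}\|x-c\|$ over $x\in P$. The problem is to minimize $\cost(P,C)$ subject to $|C|\leq k$. The minimum is denoted by $\opt$.
\end{definition}

The cases $p=\infty$, $p=1$ and $p=2$ are $k$-center, $k$-median and (the square root of) $k$-means. The $n-z$ points that count toward an optimal solution are the {\em inliers}. Assigning them to their nearest centers partitions them into at most $k$ non-empty {\em optimal clusters}.

\textbf{Approximation ratio.} A set $C$ with $|C|\leq k$ is an $\alpha$-approximation if $\cost(P,C)\leq\alpha\cdot\opt$. Neither $k$ nor $z$ is relaxed, and the optimal centers may lie anywhere in $\mathbb{R}^d$.

\textbf{Projected distances.} For $x,y\in P$, write $\dist(x,y)=\|f(x)-f(y)\|$. In Sections~\ref{sec-meb}--\ref{sec-lp}, distances and diameters refer to $\dist$, and the proofs are conditioned on (\ref{for-jl}). For $C\subseteq P$, let $\pcost$ be the cost measured by $\dist$. Then $\cost(P,C)\leq\pcost(P,C)$.

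Every non-zero distance lies in $[1,4\Delta\sqrt{d}]$. Let $\mathcal{S}_\epsilon$ consist of $0$ and the powers $(1+\epsilon)^i$ for $0\leq i\leq\lceil\log_{1+\epsilon}(4\Delta\sqrt{d})\rceil$. For each distance $D$, some {\em scale} $\delta\in\mathcal{S}_\epsilon$ satisfies $D\leq\delta\leq(1+\epsilon)D$.

\begin{definition}[\textbf{Summary}]
A summary is a map $v:P\to P$. We store only the projections of the points in its image, together with their multiplicities (weights). Its movement $\mu$ is the $\ell_p$ norm of the vector $\big(\dist(x,v(x))\big)_{x\in P}$.
\end{definition}

Using the same $n-z$ elements on both sides, Minkowski's inequality gives
\begin{equation}
\big|\pcost(P,C)-\pcost(v(P),C)\big|\leq\mu \qquad\text{for every non-empty } C\subseteq P. \label{for-move}
\end{equation}

\subsection{Two Sub-routines}

\textbf{The black box.} Given a summary and a set $R\subseteq P$ of candidates, the algorithm $\mathcal{A}$ returns at most $k$ candidates. Their projected cost on the summary is at most $\lambda$ times that of the best $k$ candidates. Exhaustive search gives $\lambda=1$ in linear space. For $k$-center we can use a greedy algorithm, whose short proof we include to cover weights and restricted centers.

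\begin{proposition}[\citealp{CKMN01}]
\label{pro-greedy}
For $p=\infty$, the ratio $\lambda=3$ is achievable in polynomial time and linear space.
\end{proposition}
\begin{proof}
Fix $r$, and let the {\em disk} of a candidate be the set of remaining summary points within distance $r$ of it. Repeat $k$ times: choose the candidate with the heaviest disk, and delete all points within distance $3r$ of it. We show by induction on $k$ that the deleted weight is at least the weight $w(U)$ of any union $U$ of $k$ disks.

Let $T$ be the first deleted set. If the chosen disk meets one of the $k$ disks, then $T$ contains that disk, and $k-1$ disks cover $U\setminus T$. So we delete at least $w(T)+w(U\setminus T)\geq w(U)$. Otherwise $T\setminus U$ contains the chosen disk, so it is at least as heavy as any one of the $k$ disks. Dropping one of them, we delete at least $w(T)+w(U\setminus T)-w(T\setminus U)=w(U)$. Finally, try every distance between a candidate and a summary point as $r$.
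\end{proof}

\textbf{Online sampling.} Let $p<\infty$, $q\in(0,1]$ and $\phi>0$. The procedure $\mathtt{Sample}(q,\phi)$ maintains a set $S$, initially empty. It adds an arriving point $x$ to $S$ with probability
\[
\min\big\{q,\ \dist(x,S)^p/\phi\big\},\qquad\text{where }\dist(x,\emptyset)=\infty .
\]
For $q=1$ this is the algorithm of \citet{Mey01}. It then defines a summary, which maps $x$ to its nearest point in $S$ just after $x$ is processed. Let $h=k(1+\lceil\log_2n\rceil)$.

\begin{lemma}
\label{lem-sample}
Let $\Lambda>0$. Suppose that $n-z$ points of $P$ can be assigned to $k$ centers from $P$ so that the $p$-th powers of their distances sum to at most $\Lambda^p$. Then
\[
\mathbb{E}|S|\leq qz+h+2(4\Lambda)^p/\phi .
\]
If $q=1$, the movement satisfies $\mathbb{E}\mu^p\leq\phi\,\mathbb{E}|S|$.
\end{lemma}
\begin{proof}
The $z$ unassigned points contribute at most $qz$. Let $\ell=\Lambda n^{-1/p}$. Divide the points assigned to each center $c$ into rings, according to whether $\dist(x,c)$ lies in $[0,\ell]$, $(\ell,2\ell]$, $(2\ell,4\ell]$, and so on. There are at most $h$ rings in total, and the first selected point of each ring contributes one. Once a ring has a selected point, every later point $x$ of the ring has $\dist(x,S)\leq4\max\{\dist(x,c),\ell\}$. So it is selected with probability at most $4^p(\dist(x,c)^p+\ell^p)/\phi$. These bounds sum to at most $2(4\Lambda)^p/\phi$.

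Let $q=1$. A point with $\dist(x,S)^p\geq\phi$ is selected and does not move. For any other point, the $p$-th power of its movement is at most $\phi$ times its selection probability.
\end{proof}

\section{MEB with Outliers}
\label{sec-meb}

We begin with $k=1$ and $p=\infty$. This case shows the basic idea, and here we obtain the best possible ratio.

\begin{theorem}\textbf{(one ball)}
\label{the-meb}
Let $\epsilon\in(0,1)$. There is a one-pass algorithm for MEB with $z$ outliers that uses $\tilde{O}((d+z)/\epsilon^2)$ space and returns a $(2+\epsilon)$-approximation with probability at least $2/3$.
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem-jl} with $\epsilon'=\epsilon/5$, and store the projections of the first $\min\{n,2z+1\}$ points. The set of inliers has diameter $D\leq2(1+\epsilon')\opt$. We keep a few candidates in full, and return the one with the smallest projected cost.

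Suppose $n\leq2z$. For each $\delta\in\mathcal{S}_{\epsilon'}$, give each arriving point a score, namely the number of points so far that are within distance $\delta$ of it. Keep a point of the highest score as a candidate. At a scale with $D\leq\delta\leq(1+\epsilon')D$, the last inlier has score at least $n-z$. Hence the candidate for this scale has projected cost at most $\delta$. All projections are stored, so the projected costs can be computed.

Suppose $n>2z$. Choose five positions independently and uniformly among the first $2z+1$, and keep these points as candidates. For each of them, maintain its $z+1$ largest distances to the points of the stream. These determine its projected cost. With probability at least $31/32$, some candidate is an inlier and has projected cost at most $D$.

In both cases the returned cost is at most $2(1+\epsilon')^2\opt\leq(2+\epsilon)\opt$. We store the matrix $f$, $O(z+1)$ projections and $O(|\mathcal{S}_{\epsilon'}|)$ full points.
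\end{proof}

\section{$k$-Center Clustering with Outliers}
\label{sec-kcenter}

For general $k$, one point of the highest score is not enough, and we cannot store all the projections. Algorithm~\ref{alg-short} solves both problems at a single scale $\delta\geq0$. It maps each point $x$ permanently to a {\em pivot} $v(x)$ with $\dist(x,v(x))\leq\delta$. For $a\in\{2,10\}$, define
\[
W_a(x)=\big\{y\in P:\ y\text{ arrives no later than }x,\text{ and }\dist(v(y),x)\leq a\delta\big\}.
\]
All points of $W_a(x)$ lie within distance $(a+1)\delta$ of $x$. These sets are not stored, but their sizes can be computed from the weights of the pivots when $x$ arrives.

\begin{algorithm}[h]
\caption{\sc Shortlist$(\delta,K,L)$}
\label{alg-short}
Start with no pivots, and with empty lists $A_j$ and $B_j$ for $0\leq j\leq\log_2n$. Pivots are stored as projections. Members of the lists are stored both as projections and in full. Process each arriving point $x$ as follows.
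\begin{enumerate}
\item If some pivot is within distance $\delta$ of $x$, let $v(x)$ be such a pivot and add one to its weight. Otherwise make $x$ a pivot of weight one, with $v(x)=x$. If there are more than $K$ pivots, shut down.
\item Compute the {\em score} $\sigma(x)=|W_2(x)|$ and the {\em level} $j=\lfloor\log_2\sigma(x)\rfloor$. Call $x$ {\em crowded} if $|W_{10}(x)|\geq2^{j+1}$, and {\em isolated} otherwise.
\item Suppose $x$ is crowded. Add $x$ to $A_j$ if $|A_j|<L$ and no member of $A_j$ is within distance $23\delta$ of $x$.
\item Suppose $x$ is isolated.
\begin{itemize}
\item If some $y\in B_j$ is within distance $4\delta$ of $x$, replace $y$ by $x$ when $\sigma(x)>\sigma(y)$.
\item If there is no such $y$, add $x$ to $B_j$. If now $|B_j|>L$, remove a member of the smallest score.
\end{itemize}
\end{enumerate}
\end{algorithm}

The {\em shortlist} is the union of the lists $A_j$ and $B_j$. It has at most $2L(1+\log_2n)$ points. The score and the type of a point are fixed when it arrives. The next lemma explains why the replacements in Step 4 cause no drift.

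\begin{lemma}\textbf{(distance gap)}
\label{lem-gap}
The distance between two isolated points of the same level is either at most $4\delta$ or greater than $8\delta$.
\end{lemma}
\begin{proof}
Let the points be $x$ and $x'$, of level $j$, where $x$ arrives later. Suppose $4\delta<\dist(x,x')\leq8\delta$. No pivot is within $2\delta$ of both points, so $W_2(x)$ and $W_2(x')$ are disjoint. Both sets are contained in $W_{10}(x)$, and both have at least $2^j$ elements. Thus $x$ is crowded, which is a contradiction.
\end{proof}

It follows that ``being within distance $4\delta$'' is an equivalence relation on the isolated points of one level. We call its classes {\em groups}. Points in different groups are more than $8\delta$ apart.

\begin{lemma}\textbf{(recovery or substitution)}
\label{lem-short}
Suppose Algorithm~\ref{alg-short} does not shut down. For every non-empty $O\subseteq P$ of diameter at most $\delta$, at least one of the following holds for the final shortlist.

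\textbf{(i)} Some point $y$ of the shortlist satisfies $\dist(y,x)\leq24\delta$ and $\dist(y,v(x))\leq25\delta$ for all $x\in O$.

\textbf{(ii)} There are points $y_1,\dots,y_L$ of the shortlist and sets $Z_1,\dots,Z_L\subseteq P$, each of size at least $|O|$, such that $\dist(y_i,v(x))\leq10\delta$ for all $x\in Z_i$. Moreover, points in different sets $Z_i$ are more than $\delta$ apart.
\end{lemma}
\begin{proof}
Let $x^*$ be the last point of $O$ to arrive, and let $j$ be its level. Every point of $O$ is within $\delta$ of $x^*$, and its pivot is within $2\delta$ of $x^*$. Hence $O\subseteq W_2(x^*)$, and
\begin{equation}
|O|\leq\sigma(x^*)<2^{j+1}. \label{for-size}
\end{equation}
Also, (i) holds if the final shortlist has a point within $23\delta$ of $x^*$. Assume that it has none.

Suppose $x^*$ is crowded. No point ever leaves $A_j$. So $x^*$ was rejected because $A_j$ already had $L$ members $y_1,\dots,y_L$. Let $Z_i=W_{10}(y_i)$. Since $y_i$ is crowded and has level $j$, we have $|Z_i|\geq2^{j+1}>|O|$. The points $y_i$ are pairwise more than $23\delta$ apart, and $Z_i$ lies within $11\delta$ of $y_i$. Therefore (ii) holds.

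Suppose $x^*$ is isolated. By Step 4, $B_j$ has at most one member from each group. Once $B_j$ has $L$ members, it keeps this size, and its smallest score never decreases. When $x^*$ is processed, and before any removal, its group has a member in $B_j$ of score at least $\sigma(x^*)$. This member can be replaced only by a point of the same group with a higher score.

By our assumption, the group has no member in $B_j$ at the end. So at some time a point of score at least $\sigma(x^*)$ was removed for having the smallest score. From then on, $B_j$ has $L$ members, all of score at least $\sigma(x^*)$. Let $y_1,\dots,y_L$ be its final members, and let $Z_i=W_2(y_i)$. Then $|Z_i|\geq|O|$ by (\ref{for-size}). The points $y_i$ belong to different groups, so they are pairwise more than $8\delta$ apart. Since $Z_i$ lies within $3\delta$ of $y_i$, (ii) holds.
\end{proof}

\begin{remark}\textbf{(exact counts)}
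In case (ii), the cluster $O$ cannot necessarily be recovered. We cover a different set in its place, so inliers and outliers exchange roles. The substitute must have at least $|O|$ points, and not just a constant fraction of that number. This is why the levels alone are not sufficient, and why $B_j$ compares exact scores.
\end{remark}

\begin{algorithm}[h]
\caption{\sc One-pass $k$-center clustering with outliers}
\label{alg-kcenter}
\begin{enumerate}
\item Draw $f$ from Lemma~\ref{lem-jl} with parameter $\epsilon$. Run {\sc Shortlist}$(\delta,k+z,k)$ in parallel for all $\delta\in\mathcal{S}_\epsilon$.
\item For each scale $\delta$ that has not shut down, run $\mathcal{A}$ on the weighted pivots, with the shortlist as the set of candidates. Let $C_\delta$ be the result, and let $r_\delta$ be its projected cost on the pivots.
\item Output the original coordinates of the set $C_\delta$ that minimizes $r_\delta+\delta$.
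\end{enumerate}
\end{algorithm}

\begin{theorem}\textbf{(one-pass recovery for $k$-center)}
\label{the-kcenter}
Fix $\epsilon\in(0,1]$. With probability at least $29/30$, Algorithm~\ref{alg-kcenter} returns a $(1+\epsilon)^2(50\lambda+2)$-approximation for $k$-center clustering with $z$ outliers. Apart from the working memory of $\mathcal{A}$, it uses
\[
O\big((kd+z)\log n\,\log(2d\Delta)\big)
\]
words. In particular, $\tilde{O}(kd+z)$ space suffices for the ratio $153$ in polynomial time, and for the ratio $53$ with exhaustive search.
\end{theorem}
\begin{proof}
Let $D$ be the largest diameter of an optimal cluster, so $D\leq2(1+\epsilon)\opt$. Take $\delta\in\mathcal{S}_\epsilon$ with $D\leq\delta\leq(1+\epsilon)D$. Pivots are pairwise more than $\delta$ apart, so each optimal cluster contains at most one pivot. Thus there are at most $k+z$ pivots, and this scale does not shut down.

Apply Lemma~\ref{lem-short} to each optimal cluster. For each cluster that satisfies (i), choose the corresponding point $y$ as a center. Suppose $b\geq1$ clusters do not satisfy (i). Apply (ii) to the largest of them, and obtain the sets $Z_1,\dots,Z_k$. Each of the other optimal clusters that satisfy (i) has diameter at most $\delta$, so it meets at most one $Z_i$. There are at most $k-b$ such clusters. Hence at least $b$ of the sets $Z_i$ meet none of them, and we choose the points $y_i$ of $b$ such sets as the remaining centers.

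The clusters that satisfy (i) and the $b$ chosen sets are pairwise disjoint. Together they have at least $n-z$ points. The pivot of each of these points is within $25\delta$ of one of the at most $k$ chosen centers. Therefore $r_\delta\leq25\lambda\delta$.

At any scale $\delta'$, the pivots form a summary of movement at most $\delta'$. By (\ref{for-move}), $\cost(P,C_{\delta'})\leq r_{\delta'}+\delta'$. So the output has cost at most
\[
r_\delta+\delta\leq(25\lambda+1)\delta\leq(1+\epsilon)^2(50\lambda+2)\,\opt .
\]

There are $O(\log(2d\Delta))$ scales. Each stores $k+z$ projections of $O(\log n)$ words and $O(k\log n)$ full points. The matrix $f$ takes $O(d\log n)$ bits. The last statement follows by taking $\epsilon=1/400$, with $\lambda=3$ (Proposition~\ref{pro-greedy}) or $\lambda=1$.
\end{proof}

\textbf{Time complexity.} An arriving point is projected once. At each scale, it is compared with the pivots and with one list in dimension $\tilde{d}$, and it is copied at most once. So the time per point is $\tilde{O}(d+k+z)$. With the greedy black box, Step 2 takes time polynomial in $k$, $z$ and $\log(nd\Delta)$.

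\section{$k$-Median and $k$-Means with Outliers}
\label{sec-lp}

We now fix $p\in[1,\infty)$ and $\alpha\geq1$. We treat the optimal clusters in two ways. A cluster with more than $\alpha^p$ points is found by sampling. For a smaller cluster, we can afford to charge each point the radius of the whole cluster, so we use the shortlist. Let $\kappa=2\ln(30k)$, and recall that $h=k(1+\lceil\log_2n\rceil)$.

\begin{algorithm}[h]
\caption{\sc One-pass $(k,p)$-clustering with outliers}
\label{alg-lp}
Draw $f$ from Lemma~\ref{lem-jl} with $\epsilon=1$, and run Steps 1 and 2 in parallel.
\begin{enumerate}
\item Run {\sc Shortlist}$(\delta,2k+z,3k)$ for $\delta=0$ and for every integer power $\delta$ of $32$ in $[1/k,\,512n\Delta\sqrt{d}]$.
\item For every power $\Lambda$ of $2$ in $[1,\,8n\Delta\sqrt{d}]$, run the following two samplers.
\begin{enumerate}
\item Run $\mathtt{Sample}\big(1,\frac{(4\Lambda)^p}{h+z}\big)$, keeping the summary and its movement. Shut it down if it selects more than $90(h+z)$ points.
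\item Run $\mathtt{Sample}\big(\min\{1,\frac{\kappa}{\alpha^p}\},\frac{(4\Lambda)^p}{k\kappa}\big)$, keeping the selected points in full. Shut it down if it selects more than $30(\kappa z/\alpha^p+h+2k\kappa)$ points.
\end{enumerate}
\item Let $R$ be the set of all points kept in full by the surviving procedures. Among the surviving summaries from Step 2(a) and from the scale $\delta=0$, take one of the smallest movement. Run $\mathcal{A}$ on it with the candidates $R$, and output the result.
\end{enumerate}
\end{algorithm}

\begin{theorem}\textbf{(one-pass recovery for $\ell_p$ objectives)}
\label{the-lp}
There is an absolute constant $c_0$ such that, with probability at least $2/3$, Algorithm~\ref{alg-lp} returns a $c_0\lambda\alpha$-approximation. Apart from the working memory of $\mathcal{A}$, it uses $\tilde{O}(kd+z+zd/\alpha^p)$ space.
\end{theorem}
\begin{proof}
The space bound follows from the shutdown rules. If $\opt=0$, the proof of Theorem~\ref{the-kcenter} shows that the scale $\delta=0$ survives and that its shortlist contains a solution of cost zero. Its summary has movement zero, so the output has cost zero. Assume from now on that $\opt>0$.

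For each optimal cluster $O_i$, let $c_i$ be its point that is closest to its optimal center in the original space. By the triangle inequality and (\ref{for-jl}),
\[
\Lambda^*:=\Big(\sum_i\sum_{x\in O_i}\dist(x,c_i)^p\Big)^{1/p}\leq4\,\opt .
\]
Since $\Lambda^*>0$, we have $1\leq\Lambda^*\leq4n\Delta\sqrt{d}$. Fix the value $\Lambda$ in Step 2 with $\Lambda^*\leq\Lambda<2\Lambda^*$. Call $O_i$ {\em large} if $|O_i|>\alpha^p$, and {\em small} otherwise. We analyze the two samplers for this $\Lambda$ as if they were never shut down, and bound the probability of a shutdown separately.

\textbf{The summary.} In Step 2(a), Lemma~\ref{lem-sample} gives $\mathbb{E}|S|\leq3(h+z)$ and $\mathbb{E}\mu^p\leq3(4\Lambda)^p$. By Markov's inequality, with probability at least $1-2/30$ this summary survives and has movement at most $360\Lambda$.

\textbf{Large clusters.} By Lemma~\ref{lem-sample} and Markov's inequality, the sampler in Step 2(b) survives with probability at least $1-1/30$. Let $S$ be its set of selected points.

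For a large cluster $O_i$, let its {\em core} be the $\lceil|O_i|/2\rceil$ points of $O_i$ that are closest to $c_i$. Let $\rho_i$ be the largest distance from $c_i$ to a core point. At least half of $O_i$ is at distance at least $\rho_i$ from $c_i$, so $\sum_i|O_i|\rho_i^p\leq2\Lambda^p$. Define $t_i$ by $t_i^p=(4\Lambda)^p/(k|O_i|)$.

Suppose the final $S$ has no point within $\rho_i+t_i$ of $c_i$. Then each core point arrived at distance more than $t_i$ from $S$, and was not selected. Whatever the history, a point arriving at such a distance is selected with probability at least $\min\{1,\kappa/|O_i|\}$, because $|O_i|>\alpha^p$. So this event has probability at most $e^{-\kappa/2}=1/(30k)$.

Hence, with probability at least $1-1/30$, every large cluster has a point $y_i\in S$ with $\dist(y_i,c_i)\leq\rho_i+t_i$. By Minkowski's inequality,
\begin{equation}
\Big(\sum_{\text{large }O_i}\ \sum_{x\in O_i}\dist(x,y_i)^p\Big)^{1/p}\leq\Lambda+2\Lambda+4\Lambda=7\Lambda. \label{for-large}
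\end{equation}

\textbf{Small clusters.} For a small cluster $O_i$, let $r_i=\max_{x\in O_i}\dist(x,c_i)$. Let $\delta_i$ be the smallest power of $32$ that is at least $2\max\{r_i,\Lambda k^{-1/p}\}$. This scale is used in Step 1, and $O_i$ has diameter at most $\delta_i$. Since $\sum_ir_i^p\leq\Lambda^p$,
\begin{equation}
\sum_{\text{small }O_i}\delta_i^p\leq2(64\Lambda)^p. \label{for-scales}
\end{equation}

Consider any scale $\delta\geq2\Lambda k^{-1/p}$. At most $k$ inliers are farther than $\delta/2$ from their point $c_i$. So the inliers can be covered by $2k$ sets of diameter at most $\delta$. In particular, there are at most $2k+z$ pivots, and the scale survives.

Apply Lemma~\ref{lem-short} to each small cluster $O_i$ at its scale $\delta_i$. If (i) holds, we serve $O_i$ by the given point of the shortlist. To each remaining small cluster we assign a substitute, going through the scales in increasing order.

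Suppose $b\geq1$ clusters need a substitute at scale $\delta$. Apply (ii) to the largest of them, and obtain $Z_1,\dots,Z_{3k}$. A set of diameter at most $\delta$ meets at most one of these sets. So at most $2k$ of them contain an inlier. At most $k-b$ substitutes were chosen at smaller scales. Each has diameter at most $22\cdot\delta/32\leq\delta$, so together they meet at most $k-b$ of the sets. At least $b$ sets remain. We give a different one to each of the $b$ clusters. The substitute for $O_i$ consists of exactly $|O_i|$ points of its set, and is served by the corresponding point of the shortlist.

In this way each small cluster $O_i$ is matched with $|O_i|$ points that lie within $24\delta_i$ of one point of $R$. These sets are disjoint from each other and from the large clusters. By (\ref{for-scales}), the $\ell_p$ norm of their distances is at most
\begin{equation}
\Big(\alpha^p\sum_{\text{small }O_i}(24\delta_i)^p\Big)^{1/p}\leq3072\,\alpha\Lambda. \label{for-small}
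\end{equation}

\textbf{The output.} We have served exactly $n-z$ points by a set $C^*\subseteq R$ of at most $k$ centers. By (\ref{for-large}) and (\ref{for-small}), $\pcost(P,C^*)\leq(7+3072\alpha)\Lambda$. The summary used in Step 3 has movement $\mu\leq360\Lambda$. Applying (\ref{for-move}) twice, the output $C$ satisfies
\[
\cost(P,C)\leq\lambda\big(\pcost(P,C^*)+\mu\big)+\mu=O(\lambda\alpha)\Lambda .
\]
Finally, $\Lambda\leq8\,\opt$. Including the JL transform, the total failure probability is at most $5/30$.
\end{proof}

\textbf{Time complexity.} The time per point is $\tilde{O}(d+k+z)$. Exhaustive search gives $\lambda=1$ within the stated space, in time exponential in $k$. For $p\in\{1,2\}$, one can instead use the polynomial-time constant-factor algorithms of \citet{KLS18}. Their working memory after the pass is not covered by our space bound.

\section{Lower Bounds}
\label{sec-lower}

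The bounds in this section hold for arbitrary algorithms. Their centers need not be input points, and their random bits are free. All distances in this section are measured in the original space.

\begin{theorem}\textbf{(space lower bounds)}
\label{the-lower}
Let $k,z,d\geq1$, $\alpha\geq1$ and $p\in[1,\infty]$. There is a value $\Delta=O(\alpha(k+z)\sqrt{d})$ with the following property. Suppose a one-pass algorithm returns an $\alpha$-approximation with probability at least $2/3$, on all streams of $O(kz)$ points from $\{-\Delta,\dots,\Delta\}^d$. Then it needs

\textbf{(i)} $\Omega(kd+z)$ bits;

\textbf{(ii)} $\Omega\big(zd/(2\alpha)^p\big)$ bits, if $p<\infty$;

\textbf{(iii)} $\Omega(\epsilon zd)$ bits, if $p=\infty$ and $\alpha=2-\epsilon$ with $\epsilon\in(0,1]$;

\textbf{(iv)} $zd$ bits, if it is deterministic.
\end{theorem}

We need one estimate. It says that a center which is noticeably closer to a random sign vector than the origin is must carry much information about that vector.

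\begin{lemma}
\label{lem-cube}
For $\eta\in(0,1)$, a ball of radius $(1-\eta)\sqrt{d}$ contains at most an $e^{-\eta d/2}$ fraction of $\{\pm1\}^d$.
\end{lemma}
\begin{proof}
Let $c$ be the center. If $c=0$, the ball contains no sign vector. Otherwise, each sign vector $\xi$ in the ball satisfies $2\langle c,\xi\rangle\geq\|c\|^2+\eta d\geq2\|c\|\sqrt{\eta d}$. Now apply Hoeffding's inequality to $\langle c/\|c\|,\xi\rangle$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{the-lower}]
Let $M=\lceil(2\alpha+3)\sqrt{d}\rceil$ and $a_i=(iM,0,\dots,0)$ for $1\leq i\leq k+z$. {\em Site} $i$ consists of $a_i$ and the points $a_i+\xi$ with $\xi\in\{\pm1\}^d$. Points of different sites are more than $2\alpha\sqrt{d}$ apart. All our instances have $\opt\leq\sqrt{d}$. So in an $\alpha$-approximation, no center serves two sites. Let $B$ be the number of bits of memory.

\textbf{The bound $\Omega(kd)$.} For each $i\leq k$, insert $z+1$ copies of $a_i+\xi_i$, where the $\xi_i$ are independent uniform sign vectors. Then $\opt=0$, and a correct output determines all the $\xi_i$. For fixed random bits there are at most $2^B$ outputs, so $2^B\geq\frac23\,2^{kd}$.

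\textbf{Reduction to one center.} In the remaining instances, the {\em main} points lie at the first $z+1$ sites. We also insert $z+1$ copies of $a_i$ at each of the last $k-1$ sites. Each of these sites needs its own center. So if there are $z+t$ main points with $t\geq1$, the one remaining center must serve at least $t$ of them, all at one site $i$. Among the output centers, it is the closest one to $a_i$.

We split the stream between Alice, who inserts a prefix, and Bob, who receives the memory state and inserts the rest.

\textbf{The bound $\Omega(z)$.} Alice has $b_1,\dots,b_z\in\{\pm1\}$ and inserts the points $a_i+b_i\mathbf{1}$. Bob has an index $i$ and inserts $a_i+\mathbf{1}$ and $a_i-\mathbf{1}$. There are $z+2$ main points, and only $a_i+b_i\mathbf{1}$ occurs twice. Thus $\opt=0$, and a correct output reveals $b_i$. This solves the indexing problem on $z$ bits, which needs $\Omega(z)$ bits of one-way communication \citep{KNR99}. So (i) holds.

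\textbf{Deterministic algorithms.} Alice inserts $a_i+\xi_i$ for $i\leq z$. Suppose two sequences $(\xi_i)$ and $(\xi'_i)$ lead to the same state, and $\xi_i\neq\xi'_i$ for some $i$. Bob inserts $a_i+\xi_i$ and $a_i+\xi'_i$. Both streams have $\opt=0$. The main center must be $a_i+\xi_i$ for the first stream and $a_i+\xi'_i$ for the second, but the two outputs are equal. So there are $2^{zd}$ different states, and (iv) holds.

\textbf{The bounds (ii) and (iii).} For (ii), let $s=\lceil(2\alpha)^p\rceil$ and $\eta=1/2$. If $s>z$, the claim follows from (i), so assume $s\leq z$. For (iii), let $s=1$ and $\eta=\epsilon/2$. In both cases let $N=\lfloor z/s\rfloor+1$.

Alice draws independent uniform sign vectors $\xi_1,\dots,\xi_N$, and inserts $s$ copies of each $a_i+\xi_i$. She also inserts one point at each of $z-(N-1)s$ further main sites. Bob has an index $i\leq N$ and inserts $a_i$. There are $z+s+1$ main points, and only site $i$ has $s+1$ of them. So the main center $c$ of a correct output serves all the points at site $i$.

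In case (ii), the center $a_i+\xi_i$ shows that $\opt\leq\sqrt{d}$. Therefore $s^{1/p}\|c-a_i-\xi_i\|\leq\alpha\sqrt{d}$. In case (iii), the center $a_i+\xi_i/2$ shows that $\opt\leq\sqrt{d}/2$. In both cases we obtain
\[
\|(c-a_i)-\xi_i\|\leq(1-\eta)\sqrt{d}.
\]

Let $J$ be the state sent by Alice, and let $\omega$ be the random bits. For each $i$, Bob computes from $(J,\omega)$ a ball of radius $(1-\eta)\sqrt{d}$ that contains $\xi_i$ with probability at least $2/3$. Conditioning on whether it does, Lemma~\ref{lem-cube} bounds the entropy in bits by
\[
H(\xi_i\mid J,\omega)\leq1+d-\frac23\cdot\frac{\eta d}{2}.
\]
Since the $\xi_i$ are independent,
\[
B\geq\sum_{i=1}^NI(\xi_i;J\mid\omega)\geq N\Big(\frac{\eta d}{3}-1\Big).
\]
If $\eta d\geq6$, this gives $B\geq\eta zd/(6s)$, which proves (ii) and (iii). If $\eta d<6$, both claimed bounds are $O(z)$ and follow from (i).
\end{proof}

\begin{remark}
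For fixed $p<\infty$ and $\alpha\geq c_0$, apply Theorem~\ref{the-lp} with $\lambda=1$ and the parameter $\alpha/c_0$. Together with Theorem~\ref{the-lower}, this gives the bound $\tilde{\Theta}(kd+z+zd/\alpha^p)$. Theorems~\ref{the-meb} and \ref{the-lower} show that $2$ is the exact threshold for MEB with outliers in $\tilde{O}(d+z)$ space. For $k=1$, most points of the hard instance in (iii) are outliers. For $k\geq2$, the fraction of outliers in all the hard instances can be made arbitrarily small by adding copies at the last site.
\end{remark}

\section{Future Work}

For $k\geq2$, the best ratio achievable in $\tilde{O}(kd+z)$ space lies between $2$ and $53$, and we do not know its value. It would also be interesting to allow an attacker who observes the centers during the stream and chooses the later points accordingly. Such adaptive streams were recently studied for clustering by \citet{GJKWXZ26}. Theorem~\ref{the-lower}(iv) shows that, with outliers, a deterministic algorithm cannot provide this robustness in small space.

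\end{document}
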